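# The irreversibility forced by missing arrows in time-series of finite Markov networks: from the backward transfer entropy to time-reversed Bell inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much irreversibility an interaction graph forces on the time-series of a stationary finite-state Markov jump process. Consider the processes on the same graph whose trajectories approach those of many independent copies of a given model. Their least irreversibility per copy is the regularized relative entropy between the time-reversed transition map and the maps that the graph allows. The fluctuation theorems valid for all such maps yield, per copy, exactly the best sum of backward transfer entropies. The two quantities agree for every model on a graph if and only if any two variables with a common ancestor are joined by a directed path. On every other graph the reversed map can violate a Bell inequality. The forced irreversibility can then exceed, by any factor, the bound from these fluctuation theorems or from any given second law that is linear in the two-time Shannon entropies.

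## I. INTRODUCTION

A stationary time-series is irreversible when its statistics change on reading it backwards. Auconi, Giansanti and Klipp [1] measure this by the *mapping irreversibility* $\Phi_\tau$, the relative entropy between the law of two samples a time $\tau$ apart and the law of the exchanged pair.

For a signal $x$ that drives a response $y$ without feedback, they proved a fluctuation theorem which makes the backward transfer entropy [2], $T_{y\to x}(-\tau)=I(x_t;y_{t+\tau}|x_{t+\tau})$, a lower bound on $\Phi_\tau$. They conjectured that in larger systems fluctuation theorems come from missing arrows in the Bayesian network of the sampled dynamics, and they left the general relation open.

Many lower bounds on entropy production are known for Bayesian networks [3,4], for constrained rates [5,7] and for modular devices [6]. They do not tell us whether bounds of this kind exhaust what a graph implies for a sampled series. Here we answer that question for every graph, in the class of stationary finite-state jump processes.

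The value of $\Phi_\tau$ can be dominated by transitions too rare to observe, while information flows are insensitive to them. We therefore look for the part of $\Phi_\tau$ that survives every change of rare events compatible with the graph. Precisely, we minimize the irreversibility per copy over processes on the same graph that become indistinguishable from $n\to\infty$ independent copies of the model.

Let $T$ be the largest sum of backward transfer entropies along a causal ordering. Let $R^\infty$ be the relative entropy per copy between the time-reversed transition map and the maps that the graph allows. Then

$$T\;\le\;R^\infty\;\le\;\Phi_\tau , \tag{1}$$

and we prove the following.

1. $T$ is the best bound per copy from integral fluctuation theorems valid for all maps allowed by the graph. In this sense the conjecture of [1] is true.
2. $R^\infty$ is the exact minimum. One construction attains it for all $\tau$ at once.
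3. $T=R^\infty$ for all models if and only if the graph has no *fork*, meaning two variables with a common ancestor and no directed path between them. With a fork, two models can have almost the same two-time entropies and very different $R^\infty$.
4. For one signal with non-interacting responses, $R^\infty=0$ if and only if the reversed map has a local hidden-variable model.

The second and third statements are the main result. They show that the law of [1] is optimal for one response, and that information flows stop being sufficient at two.

Section II.A fixes the setting, II.B treats the fluctuation theorems, and II.C gives the exact minimum and the role of forks. Section II.D applies the results to a family of receptor models. The Discussion compares them with earlier work, and the longer proofs are in the Appendices.

## II. RESULTS

### A. Time-series on an interaction graph

#### 1. Setting

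Let $G$ be a directed graph on $V=\{1,\dots,d\}$. A *$G$-model* is a stationary irreducible Markov jump process on a finite product space $Z=\prod_iZ_i$. One variable jumps at a time, at rates that depend only on its own state and the states of its parents. The finite sets $Z_i$ are arbitrary.

Write $\pi$ for the stationary law, $K_\tau$ for the transition map over time $\tau$, and $P_\tau(z,z')=\pi(z)K_\tau(z'|z)>0$. As in [1],

$$\varphi_\tau=\ln\frac{P_\tau(z_t,z_{t+\tau})}{P_\tau(z_{t+\tau},z_t)},\qquad \Phi_\tau=\langle\varphi_\tau\rangle .$$

We read each pair backwards, with *input* $u=z_{t+\tau}$ and *output* $a=z_t$. Their law is $\mu_\tau(u,a)=P_\tau(a,u)$, and $\mu_\tau(a|u)$ is the *reversed map*. For any input-output law $\mu$ and any stochastic map $K$ put

$$D(\mu\|K)=\Big\langle\ln\frac{\mu(a|u)}{K(a|u)}\Big\rangle_\mu ,\qquad\text{so that}\qquad \Phi_\tau=D(\mu_\tau\|K_\tau). \tag{2}$$

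We write $\mu^n$ for $n$ independent copies, in which variable $i$ holds all $n$ of its inputs and outputs. Distances between laws are in total variation.

#### 2. Causal maps

Let $\mathrm{An}(i)$ be the set of ancestors of $i$, including $i$. A set of variables is *closed* if it contains the ancestors of its members.

A map $K(a|u)$ is *causal* if it can be generated as

$$a_i=f_i\big(u_{\mathrm{An}(i)},\lambda_{\mathrm{An}(i)}\big), \tag{3}$$

with random *seeds* $\lambda_1,\dots,\lambda_d$ independent of each other and of $u$. The map $K_\tau$ is causal: the seed $\lambda_i$ is the marked Poisson clock that drives variable $i$. A map is *non-signalling* if, for every closed set $S$, the law of $a_S$ depends only on $u_S$. Every causal map is non-signalling.

Carathéodory's theorem, applied to one seed at a time, shows that each seed needs at most $|Z|^2+1$ values. The causal maps therefore form a compact set, and we define

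$$R(\mu)=\min_{K\ \mathrm{causal}}D(\mu\|K),\qquad R^\infty(\mu)=\lim_{n\to\infty}\frac{R(\mu^n)}{n}. \tag{4}$$

Products of causal maps are causal, so $R(\mu^n)$ is subadditive and the limit exists. Together with Eq. (2), this gives $R^\infty(\mu_\tau)\le R(\mu_\tau)\le\Phi_\tau$.

For a one-state signal with non-interacting responses, Eq. (3) is Bell's local hidden-variable model. In that case $R$ is the statistical strength of a nonlocality proof [8].

#### 3. Causal orderings

A *module* is a strongly connected component of $G$. Let $m$ be the number of modules, and let $w$ be the largest size of a set of modules none of which is an ancestor of another.

A *causal ordering* $\sigma=(c_1,\dots,c_m)$ lists the modules so that each $S_k=c_1\cup\dots\cup c_k$ is closed. There are at most $w^m$ orderings. Each gives a Bayesian network for $K_\tau$ in which the arrows from later modules to earlier ones are missing.

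For strictly positive $\mu$ the chain rule gives $\mu(u,a)=W_\sigma\Gamma_\sigma$, where

$$W_\sigma=\prod_k\mu(u_{c_k}|u_{S_{k-1}},a_{S_{k-1}}),\qquad \Gamma_\sigma=\prod_k\mu(a_{c_k}|a_{S_{k-1}},u_{S_k}). \tag{5}$$

The stochastic backward transfer entropy along $\sigma$ and its mean are

$$t_\sigma=\ln\frac{W_\sigma}{\mu(u)}=\ln\frac{\mu(a|u)}{\Gamma_\sigma},\qquad T_\sigma=\langle t_\sigma\rangle=\sum_kI(a_{S_{k-1}};u_{c_k}|u_{S_{k-1}}). \tag{6}$$

We set $T=\max_\sigma T_\sigma$. For the graph $x\to y$ this is $T_{y\to x}(-\tau)$.

### B. The fluctuation theorems of a graph

For a function $W(u,a)\ge0$ put $t_W=\ln[W/\mu(u)]$. In any $G$-model,

$$\big\langle e^{-\varphi_\tau+t_W}\big\rangle=\sum_{u,a}W(u,a)\,K_\tau(a|u). \tag{7}$$

We call $W$ a *weight* if $\sum_{u,a}WK=1$ for every causal map $K$. Eq. (7) is then an integral fluctuation theorem that holds because of the graph alone, and Jensen's inequality gives $\Phi_\tau\ge\langle t_W\rangle$. The theorem of [1] is of this kind when the signal is reversible. In general it also subtracts the signal's own irreversibility.

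A weight need not be built from conditional probabilities or follow any ordering. Let $F(\mu)$ be the supremum of $\langle t_W\rangle_\mu$ over all weights.

**Theorem 1.** *Let $\mu$ be strictly positive.*

*(a) Every $W_\sigma$ is a weight.*

*(b) The supremum $F(\mu)$ is attained, and it equals the minimum of $D(\mu\|N)$ over non-signalling maps $N$.*

*(c) Whatever the sizes of the state spaces,*

$$\big|F(\mu)-\langle\max_\sigma t_\sigma\rangle\big|\le m\ln w. \tag{8}$$

*In particular, $F(\mu^n)/n\to T(\mu)$.*

The proof is in Appendix A. Up to a constant fixed by the graph, no such fluctuation theorem improves on the average of those given by missing arrows.

Parts (a) and (b) give $T\le F\le R$. Since $T(\mu^n)=nT(\mu)$, Eq. (1) follows.

If only $\sum WK\le1$ holds for all causal maps, then $W$ is a Bell inequality for the graph. Eq. (7) is then at most one, and the bound $\Phi_\tau\ge\langle t_W\rangle$ still holds. Section II.D shows that such bounds can be much stronger.

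### C. The unavoidable irreversibility

#### 1. The exact minimum

An *imitation* of a $G$-model $M$ is a sequence of $G$-models $M_n$ with two properties. The state space of variable $i$ in $M_n$ contains $Z_i^n$. On every fixed time window, the distance between the trajectory laws of $M_n$ and of $n$ independent copies of $M$ tends to zero.

**Theorem 2.** *Let $G$ be any graph and $M$ any $G$-model. Every imitation of $M$ satisfies*

$$\liminf_{n\to\infty}\frac{\Phi_\tau(M_n)}{n}\;\ge\;R^\infty(\mu_\tau)\qquad\text{for all }\tau>0. \tag{9}$$

*There is an imitation with $e^{O(n)}$ states for which $\Phi_\tau(M_n)/n\to R^\infty(\mu_\tau)$ for all $\tau>0$.*

The proof is in Appendices B and C. In the optimal imitation, the variables very rarely stop, pass their states along the arrows, and apply the best causal approximation to the reversed map.

Call $\Phi_\tau\ge L(\mu_\tau)$ an *entropic second law* for $G$ if it holds for all $G$-models and $L$ is a fixed linear combination of joint entropies of the $2d$ variables $u_i,a_i$.

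**Corollary.** *Every entropic second law for $G$ satisfies $L(\mu_\tau)\le R^\infty(\mu_\tau)$ on every $G$-model.*

*Proof.* Apply the law to the optimal imitation. By Appendix B, its joint entropies are $n$ times those of $\mu_\tau$, up to $o(n)$. Divide by $n$. ∎

#### 2. The role of forks

A *fork* is a pair of variables that have a common ancestor, with neither an ancestor of the other.

**Theorem 3.**

*(a) If $G$ has no fork, then $R^\infty(\mu_\tau)=F(\mu_\tau)=T_\sigma(\mu_\tau)$ for every $G$-model, every $\tau$ and every ordering $\sigma$.*

*(b) If $G$ has a fork, then for each small $\tau$ there are two $G$-models, with laws $\mu_\tau$ and $\mu'_\tau$, whose two-time joint entropies all agree up to $o(\tau)$ as $\tau\to0$, while*

$$R^\infty(\mu_\tau)\ge\frac\tau2\ln(4-2\sqrt2)-o(\tau),\qquad R^\infty(\mu'_\tau)=o(\tau). \tag{10}$$

*Consequently $T(\mu_\tau)=o(\tau)$, and $L(\mu_\tau)\le o(\tau)$ for every entropic second law.*

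*Proof of (a).* Fix $\sigma$ and $k$, and let $B=\mathrm{An}(c_k)$. A variable of $S_k\setminus B$ is neither an ancestor nor a descendant of $c_k$. Since there is no fork, it shares no ancestor with $c_k$. Thus $B$ and $S_k\setminus B$ are disjoint closed sets.

They evolve independently, and by irreducibility their joint stationary law is a product. Hence the $k$-th factor of $\Gamma_\sigma$ equals $\mu_\tau(a_{c_k}|a_{B\setminus c_k},u_B)$.

Let one variable in each module hold the seed used to sample that module's factor. Every variable can then recompute the outputs of all its ancestors, so $\Gamma_\sigma$ is causal. Therefore $R\le D(\mu_\tau\|\Gamma_\sigma)=T_\sigma$. Both $F$ and $R^\infty$ lie between $T_\sigma$ and $R$. ∎

Part (b) is proved in Section II.D.2. Rescaling the rates moves its examples to any prescribed sampling interval.

Part (a) covers cascades and converging trees, with any feedback inside the modules. For $x\to y$ it gives $R^\infty=T_{y\to x}(-\tau)$. For a strongly connected graph it gives $R^\infty=0$, so no entropic law improves on $\Phi_\tau\ge0$. This makes precise a remark in [1] on systems with complete feedback.

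For the basic fork we can also tell from a single copy when $R^\infty$ vanishes.

**Theorem 4.** *Let $G$ consist of one signal with arrows to any number of responses, and no other arrows. A $G$-model has $R^\infty(\mu_\tau)=0$ if and only if its reversed map is causal.*

On these graphs, every Bell violation by the reversed map forces an irreversibility proportional to $n$ in every imitation. The proof is in Appendix D.

### D. Applications

#### 1. Receptors that write and erase

Let $s$ be a variable of $G$, the signal, with state $x$. Let $1,\dots,k$, with $k\ge2$, be descendants of $s$, none of which is an ancestor of another. We call them receptors.

Fix a law $\rho$ for *records* $(a_1,\dots,a_k)$, and maps $g_j$ that reduce a record to a *trace* $u_j=g_j(a_j)$. For a large rate $\Lambda$, the model is as follows.

- The signal has rest states $0$ and $1$, and one pulse state for each $a$ in the support of $\rho$. It jumps from either rest state to pulse $a$ at rate $2\rho(a)$, and from a pulse to each rest state at rate $\Lambda$. These rates satisfy detailed balance.
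- Choose a directed tree in $G$ with root $s$ and the receptors as leaves. Its inner vertices are relays, which copy their predecessor at rate $\Lambda^2$. Variables outside the tree have one state.
- Receptor $j$ holds either a record or a trace, and these are distinct states. It reads its predecessor at rate $\Lambda^2$. If it sees pulse $a$ while holding a trace, it writes $a_j$. If it sees $0$ while holding a record, it erases the record to its trace.
- To ensure irreducibility, each relay and receptor is resampled uniformly at rate $1/\Lambda$.

For $\tau<1/2$, define an ideal two-time law $\mu_\tau^0$ by the following table. The relays equal the signal, and the earlier contents of the receptors come from one draw of $\rho$. "Fresh" contents come from an independent draw.

| $x_t\to x_{t+\tau}$ | probability | receptors |
|---|---|---|
| $1\to0$ | $\tau/2$ | records erased to their traces |
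| $0\to1$ | $\tau/2$ | traces replaced by fresh records |
| $0\to0$ | $\tau/2$ | traces replaced by fresh traces |
| $0\to0$ | $1/2-\tau$ | traces unchanged |
| $1\to1$ | $(1-\tau)/2$ | records unchanged |

Let $\nu$ be the law of the erasure read backwards, with the traces as inputs and the records as outputs. Its causal maps are those in which each receptor uses only its own input and a shared seed.

**Lemma.** *If $\Lambda$ is large enough, depending on $\tau$, then $\mu_\tau$ is within $O(\tau^2)$ of $\mu_\tau^0$. Moreover*

$$R^\infty(\mu^0_\tau)=\tfrac\tau2R^\infty(\nu). \tag{11}$$

The proof is in Appendix E. By Appendix B, $R^\infty$ and all joint entropies of $\mu_\tau$ then equal those of $\mu^0_\tau$ up to $O(\tau^2\ln(1/\tau))=o(\tau)$.

#### 2. Two receptors and a Bell inequality

We now prove Theorem 3(b). Take the two variables of a fork as receptors and a common ancestor as the signal. Each record is a pair of bits $(u_j,\alpha_j)$, and erasure deletes $\alpha_j$. The bits $u_1,u_2,\alpha_1$ are independent and uniform. The two models differ in the fourth bit:

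$$\rho:\ \ \alpha_1\oplus\alpha_2=u_1u_2,\qquad\qquad \rho':\ \ \alpha_1\oplus\alpha_2=0 .$$

In the second model a shared random bit undoes the erasure, so $R^\infty(\nu')=0$.

In the first model the reversed erasure is the Popescu–Rohrlich box [11]. Apply any causal map to $n$ copies with uniform inputs, and let $p$ be the probability that all $n$ parity constraints hold. Expanding the indicator of this event gives

$$p=2^{-n}\sum_{J\subseteq\{1,\dots,n\}}\Big\langle\prod_{l\in J}(-1)^{\alpha_1^l+\alpha_2^l+u_1^lu_2^l}\Big\rangle .$$

Fix the seed and the inputs outside $J$. The average becomes $4^{-|J|}f^{\mathsf T}\mathsf Hf'$, where $f$ and $f'$ are vectors of $2^{|J|}$ signs and $\mathsf H$ is a Hadamard matrix, of norm $2^{|J|/2}$. It is therefore at most $2^{-|J|/2}$, and

$$p\le\Big(\frac{1+2^{-1/2}}2\Big)^n=(4-2\sqrt2)^{-n}.$$

This is the known bound for the repeated CHSH game [12]. Under $\nu^n$ the constraints hold with probability one, so data processing gives $D(\nu^n\|K)\ge-\ln p$. Hence $R^\infty(\nu)\ge\ln(4-2\sqrt2)$, and the Lemma gives Eq. (10).

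It remains to compare the entropies of the two ideal laws. Fix a subset of the $2d$ variables. In every row of the table, all records present come from a single draw.

When the observed values do not include records of both receptors, any observed $\alpha_j$ is a uniform bit independent of the observed signal values and $u$ bits. This holds in both models. When they do include records of both, add $u_1u_2$ to $\alpha_1$ in each observed record of receptor 1.

This rule is an involution on the observed values, and row by row it carries one marginal law to the other. So all joint entropies of the two ideal laws are equal. The last claims of Theorem 3(b) follow by applying Eq. (1) and the Corollary to $\mu'_\tau$. ∎

Both models are classical and local in forward time, and their signal is in equilibrium. The nonlocality appears only when the time-series is read backwards.

#### 3. An entropic second law beyond the fluctuation theorems

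With more responses, there are even entropic laws stronger than $T$. For closed sets $S\subseteq B$, let $T_{S\to B}$ be the largest sum of the terms of Eq. (6) along a chain of closed sets that grows from $S$ to $B$ one module at a time.

**Proposition.** *For every $G$-model and all closed sets $S$ and $B$,*

$$2\Phi_\tau\ge2R^\infty\ge T_{\emptyset\to S}+T_{\emptyset\to B}+T_{S\cup B\to V}+T_{S\cap B\to V}-I(u_S;u_B|u_{S\cap B}). \tag{12}$$

*Proof.* Take an optimal causal map $K$, whose seeds have law $p(\lambda)$. Extend $\mu$ by drawing $\lambda$ from its conditional law given $(u,a)$ under $K$.

Eq. (3) holds in this extension. The density of $(u,\lambda)$ with respect to $\mu(u)p(\lambda)$ is $\mu(a|u)/K(a|u)$, so $R\ge I(\lambda;u)$.

Put $r(S)=I(\lambda;u_S)$. For closed $S$, the output $a_S$ is a function of $(u_S,\lambda)$. Hence

$$r(S\cup c)-r(S)=I(\lambda;u_c|u_S)\ge I(a_S;u_c|u_S).$$

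Summing along chains gives $r(S'')-r(S')\ge T_{S'\to S''}$ for closed $S'\subseteq S''$. We also have the identity

$$r(S\cup B)+r(S\cap B)-r(S)-r(B)=I(u_S;u_B|u_{S\cap B},\lambda)-I(u_S;u_B|u_{S\cap B}).$$

These relations bound $2r(V)$, and hence $2R$, from below by the right side of Eq. (12). That side is additive over copies, so it also bounds $2R^\infty$. ∎

To see a strict gain we use the five-cycle of index coding [14]. Take independent uniform bits $y_1,\dots,y_5$, with indices modulo 5, and ten receptors attached directly to the signal. Receptor $p_j$ has record and trace $y_j$. Receptor $q_j$ has record $(y_{j-1},y_j,y_{j+1})$ and erases $y_j$.

Under $\mu_\tau^0$, the value $x_t$ is independent of the later contents given $x_{t+\tau}$. Each term of Eq. (6) can therefore be conditioned on both signal values, and only the erasure step contributes. The bit $y_j$ contributes $\frac\tau2\ln2$ exactly when $q_j$ precedes every receptor whose trace contains $y_j$.

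Two neighbouring bits cannot both contribute, and starting with $q_1,q_3$ makes two bits contribute. Hence $T=\tau\ln2+o(\tau)$.

Now take $S=\{s,q_2,p_1,p_2,p_3\}$ and $B=\{s,q_3,p_2,p_3,p_4\}$. The last term of Eq. (12) vanishes under $\mu^0_\tau$. The first three chains collect one bit each, by adding $q_2$, $q_3$ and $q_5$ respectively as the first new receptor. The fourth collects two bits by adding $q_1$ and $q_4$ first. Therefore

$$R^\infty\ge\tfrac54\,\tau\ln2-o(\tau),$$

which exceeds the best bound per copy from the fluctuation theorems of Section II.B.

## III. DISCUSSION

By Eq. (2), irreversibility measures how badly the forward map reproduces the reversed one. The graph restricts the forward map, and Theorem 2 shows that this restriction accounts for all the irreversibility that cannot be removed.

There are two ways in which the reversed map can be out of reach. It can send information along a missing directed path, which is what the backward transfer entropy measures. It can also be non-signalling and yet have no hidden-variable model. In our example the hidden variable comes from sampling: between two samples, the signal makes excursions that both receptors see and the observer does not. By Theorem 3, the second mechanism matters exactly when the graph has a fork.

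The closest earlier result is [1], and Theorem 1(a) is the natural iteration of its argument. Wolpert [5] uses nested closed sets to bound entropy production rates. Lynn et al. [16] minimize irreversibility at fixed partial statistics of the dynamics. Coecke and Lal [15] observed that the time reverse of a classical local device can signal, which is the first mechanism above, and they asked about its relation to the thermodynamic arrow of time.

Several tools come from other fields. Our weights are the analogue, for a graph, of classical processes without a predefined causal order [9,10]. The construction in Appendix A is in the spirit of conversions from sub-non-signalling to non-signalling strategies [17], and [18] gives a related asymptotic result for broadcast channels. It is known that entropies do not distinguish the Popescu–Rohrlich box from a shared bit [13], and that they do not determine broadcast rates [19]. To our knowledge, the identification of $R^\infty$ with the least irreversibility and the classification by forks are new.

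The results have three limits.

First, attainment is proved for finite-state jump processes and many copies, with extra states that are rarely visited. For Langevin networks with independent noises and strong solutions, $K_\tau$ is again causal and $\Phi_\tau\ge R$ still holds. We have not constructed optimal imitations in that class.

Second, we minimize the irreversibility of the time-series. Since $\Phi_\tau/\tau$ is at most the entropy production rate, our lower bounds also apply to dissipation. We do not claim that the imitations minimize it.

Third, $R^\infty$ is a many-copy limit. We have no closed formula for it on graphs with forks, and we do not know whether Theorem 4 holds for every graph.

## APPENDIX A: PROOF OF THEOREM 1

**Part (a).** Let $N$ be non-signalling, and consider $\sum_{u,a}W_\sigma N$. The function $W_\sigma$ does not involve $a_{c_m}$, so summing over $a_{c_m}$ replaces $N$ by $N(a_{S_{m-1}}|u_{S_{m-1}})$. Summing next over $u_{c_m}$ removes the last factor of $W_\sigma$. Repeating these two steps gives 1.

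**Part (b).** We first show that every non-signalling map is an affine combination of causal maps. For Bell scenarios this is known [20].

Mark one symbol $0$ in each $Z_i$. By inclusion–exclusion, a map $N$ is determined linearly by the coordinates $N(a_B=b|u)$, where $B\subseteq V$ and $b$ has no zero entry. If $N$ is non-signalling, such a coordinate depends on $u$ only through $u_{\mathrm{An}(B)}$.

Fix $B$, $b$ and $u^*$. For $C\subseteq B$, let $K^C$ be the deterministic causal map with $a_i=b_i$ if $i\in C$ and $u_{\mathrm{An}(i)}=u^*_{\mathrm{An}(i)}$, and with $a_i=0$ otherwise. The combination

$$\sum_{C\subseteq B}(-1)^{|B\setminus C|}K^C$$

has all coordinates zero except that of $(B,b)$, which is the indicator of $u_{\mathrm{An}(B)}=u^*_{\mathrm{An}(B)}$. Causal maps therefore span the non-signalling maps. The coordinate $B=\emptyset$ shows that the coefficients sum to one.

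It follows that $WN$ is a probability law for every weight $W$ and every non-signalling $N$. Nonnegativity of the relative entropy of $\mu$ from $WN$ gives

$$\langle t_W\rangle\le D(\mu\|N).$$

Let $N^*$ minimize the right side. It is strictly positive because $\mu$ is. For causal $K$, the map $N^*+\epsilon(K-N^*)$ is then non-signalling for small $\epsilon$ of either sign. The derivative of $D$ at $\epsilon=0$ must vanish, which gives $\sum\mu K/N^*=1$. So $W^*=\mu(u,a)/N^*(a|u)$ is a weight, and $\langle t_{W^*}\rangle=D(\mu\|N^*)$.

**Part (c).** The average of the $W_\sigma$ is a weight, and it is at least $w^{-m}\max_\sigma W_\sigma$. This gives the lower bound on $F$. For the upper bound it suffices, by (b) and Eq. (6), to construct a non-signalling map

$$N\ge w^{-m}\min_\sigma\Gamma_\sigma. \tag{A1}$$

For a closed set $S$ consisting of $|S|$ modules, put

$$m_S(a_S|u_S)=w^{-|S|}\min\prod_{k\le|S|}\mu(a_{c_k}|a_{S_{k-1}},u_{S_k}),$$

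where the minimum is over causal orderings of $S$, and $m_\emptyset=1$.

Call a module $c$ outside $S$ *addable* if $S\cup c$ is closed. No addable module is an ancestor of another, so there are at most $w$ of them. Appending $c$ to the minimizing ordering of $S$ gives

$$\sum_{a_c}m_{S\cup c}\le m_S/w. \tag{A2}$$

With $J$ running over sets of addable modules, define

$$Q_S(a_S|u)=\sum_J(-1)^{|J|}\sum_{a_J}m_{S\cup J}.$$

Let $\Sigma_j$ be the sum of the unsigned terms with $|J|=j$. Eq. (A2) gives $(j+1)\Sigma_{j+1}\le\Sigma_j$. The alternating sum has decreasing terms, so $Q_S\ge0$.

For every closed $S$,

$$\sum_{B\supseteq S\ \mathrm{closed}}\ \sum_{a_{B\setminus S}}Q_B=m_S. \tag{A3}$$

Indeed, the term coming from $m_{B'}$ has coefficient $\sum_J(-1)^{|J|}$, where $J$ runs over sets of modules of $B'\setminus S$ that have no descendant module in $B'$ other than themselves. Such a module exists unless $B'=S$, so only $m_S$ survives.

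Taking $S=\emptyset$ shows that, for each $u$, $Q$ is the law of a random closed set $B$ together with outputs $a_B$. Give the variables outside $B$ the output $0$, and call the resulting map $N$.

By Eq. (A3), $m_{S'}$ is the probability that $B\supseteq S'$ and that the outputs on $S'$ are $a_{S'}$. For closed $S$, these probabilities for closed $S'\subseteq S$ determine the law of $(B\cap S,a_{B\cap S})$ by Möbius inversion. They depend only on $u_S$, so $N$ is non-signalling. Finally $N\ge Q_V=m_V$, which is Eq. (A1).

For $n$ copies, each $t_\sigma$ is a sum of $n$ independent bounded terms. Hence $\langle\max_\sigma t_\sigma\rangle=nT+O(\sqrt n)$, while $m\ln w$ does not depend on $n$. ∎

## APPENDIX B: CONTINUITY

Let $\mu$ and $\mu'$ be laws on $Z\times Z$ at distance at most $\delta\le1/2$. With $h$ the binary entropy, put

$$\varepsilon=d\,h(\delta)+2\delta\ln|Z|,\qquad \ell(\mu)=R(\mu)+H_\mu(a|u)=\min_{K\ \mathrm{causal}}\langle-\ln K\rangle_\mu .$$

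We show that every joint entropy, $H(a|u)$ and $\ell$ change by at most $\varepsilon$ between $\mu$ and $\mu'$, and that $R$ and $R^\infty$ change by at most $2\varepsilon$.

Identify each $Z_i$ with a cyclic group. Couple the two laws so that they differ with probability at most $\delta$, and let $\Delta_i=(u_i'-u_i,\,a_i'-a_i)$. Then $\sum_iH(\Delta_i)\le\varepsilon$. Given $\Delta$, each primed variable is a bijective function of the unprimed one. This proves the claims about entropies.

Given a causal map $K$, let each variable add to its seed an independent guess with the law $p_i$ of $\Delta_i$. Subtract the guesses from the inputs, apply $K$, and add the guesses to the outputs. The resulting map $K'$ is causal, and on the coupling

$$K'(a'|u')\ge K(a|u)\prod_ip_i(\Delta_i).$$

So $\ell(\mu')\le\ell(\mu)+\varepsilon$. Symmetry gives the claims for $\ell$ and $R$.

Coupling $n$ copies independently multiplies each $H(\Delta_i)$ by $n$, which gives the claim for $R^\infty$. ∎

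## APPENDIX C: PROOF OF THEOREM 2

Write $\mu^{(n)}$ and $K^{(n)}$ for the input-output law and the transition map of $M_n$ at interval $\tau$. Constants may depend on $M$ and $\tau$.

**Lower bound.** By Eq. (2), $\Phi_\tau(M_n)$ is an average over inputs of nonnegative relative entropies. Keep only the inputs in $Z^n$, which have probability $1-o(1)$. Let each variable send its outputs outside $Z_i^n$ to a fixed element of $Z_i^n$.

This does not increase the relative entropies, and it turns $K^{(n)}$ into a causal map on $Z^n$. Thus

$$\Phi_\tau(M_n)\ge(1-o(1))\,R(\nu_n),$$

where $\nu_n$ is a law on $Z^n\times Z^n$ within $o(1)$ of $\mu_\tau^n$. Appendix B gives $R(\nu_n)=R(\mu_\tau^n)+o(n)$, which proves Eq. (9).

**A universal causal map.** We construct a causal map $Q$ on $Z^n$ such that, for every law $\mu$ on $Z\times Z$,

$$\langle-\ln Q\rangle_{\mu^n}\le\ell(\mu^n)+O(\ln n). \tag{C1}$$

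Choose a set $\mathcal N$ of $n^{O(1)}$ laws that comes within $n^{-2}$ of every law. For $\theta\in\mathcal N$, take an optimal causal map for $\theta^n$. Let each variable independently replace its output by a uniform one with probability $1/2$. The resulting causal map $Q_\theta$ satisfies

$$\langle-\ln Q_\theta\rangle_{\theta^n}\le\ell(\theta^n)+d\ln2,\qquad 0\le-\ln Q_\theta\le n\ln|Z|+d\ln2 .$$

To define $Q$, let each variable choose its own $\theta$ uniformly and draw the corresponding seed. It applies the rule of $Q_\theta$ if all its ancestors chose the same $\theta$, and outputs a fixed state otherwise. Then $Q\ge|\mathcal N|^{-d}Q_\theta$ for every $\theta$.

For the $\theta$ nearest to $\mu$, the laws $\theta^n$ and $\mu^n$ are within $1/n$. Replacing one by the other changes $\langle-\ln Q_\theta\rangle$ and $\ell$ by $O(1)$. This proves Eq. (C1).

Represent $Q$ as in Eq. (3), with functions $f_i$ and seeds taking at most $|Z|^{2n}+1$ values.

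**The process.** Variable $i$ of $M_n$ is either *working*, with a state in $Z_i^n$, or holds a *table*. A table has one slot for each $j\in\mathrm{An}(i)$. A slot is empty or contains a working state and a seed of $j$. Each variable has five independent Poisson clocks.

1. *Work*, at rate $cn$, where $c$ bounds the jump rates of $M$. If the variable and its parents are working, it performs the uniformized dynamics of the $n$ copies of $M$.
2. *Stop*, at rate $1/n$. A working variable draws its seed and becomes a table in which only its own slot is filled, with its current state and that seed.
3. *Read*, at rate 1. A table fills each empty slot from the first parent whose table has that slot filled, if there is one.
4. *Resume*, at rate 1. A full table is replaced by the value of $f_i$ on it. Any other table is replaced by a fixed working state.
5. *Reset*, at rate $1/n$. The variable jumps to a uniformly chosen state.

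The rates depend only on the variable and its parents, and resets make the process irreducible. Its stationary version is a $G$-model with $e^{O(n)}$ states, and it does not depend on $\tau$.

**It is an imitation.** Fix a window $[0,t]$. With probability $1-o(1)$, no stop or reset clock rings in $[-2\sqrt n,t]$, and every resume clock rings in $[-2\sqrt n,-\sqrt n]$. On this event all variables are working from time $-\sqrt n$ until time $t$.

The work clocks after $-\sqrt n$ are independent of this event and of the state at $-\sqrt n$. So the process runs as $n$ independent copies of $M$ from some initial state. At time 0 these copies are within $Cne^{-\gamma\sqrt n}=o(1)$ of $\pi^n$, for constants $C,\gamma>0$.

**Its irreversibility.** Let $n>3/\tau$. Consider the following event for the clocks in $[0,\tau]$.

- In the first interval of length $1/n$, each stop clock rings once and no other clock rings.
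- In the middle part, the read clocks ring in the order $1,\dots,d$, repeated $d$ times, and no stop, resume or reset clock rings.
- In the last interval of length $1/n$, each resume clock rings once and no other clock rings.

The work clocks are unconstrained in the middle part, so the event has probability at least $c'n^{-3d}$ for some $c'>0$. From a working state $u$, it fills all the tables and ends in a state with law $Q(\cdot|u)$. Therefore

$$K^{(n)}(a|u)\ge c'n^{-3d}\,Q(a|u)\qquad(u,a\in Z^n). \tag{C2}$$

Similarly, with probability of order $n^{-2d}$, each reset clock rings once in the last interval and no other clock rings there. So $0\le-\ln K^{(n)}\le O(n)$ for all pairs of states.

Eq. (2) reads

$$\Phi_\tau(M_n)=\langle-\ln K^{(n)}(a|u)\rangle_{\mu^{(n)}}-H_{\mu^{(n)}}(a|u).$$

Replacing $\mu^{(n)}$ by $\mu_\tau^n$ changes the first term by $o(n)$, by the bound just proved. It changes the second by $o(n)$, by Appendix B. Eqs. (C1) and (C2) now give

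$$\Phi_\tau(M_n)\le\ell(\mu_\tau^n)-H_{\mu_\tau^n}(a|u)+o(n)=R(\mu_\tau^n)+o(n).\qquad∎$$

## APPENDIX D: PROOF OF THEOREM 4

If the reversed map is causal, then $R^\infty\le R=0$. For the converse we adapt the argument for parallel repetition of games with independent questions [21,22]. Write $\mu=\mu_\tau$ and assume $R^\infty(\mu)=0$.

**Reduction to uniform inputs.** Let $\bar\mu(u,a)=\mu(a|u)/|Z|$ and $\beta=|Z|\min\pi>0$. Mark each copy of $\mu$ with probability $\min\pi/\pi(u)$. A copy is then marked with probability $\beta$, and marked copies have law $\bar\mu$.

Fix the marked set $J$ and the inputs outside it, and discard the outputs outside it. A causal map becomes a causal map on $J$. Hence $R(\mu^n)\ge\langle R(\bar\mu^{|J|})\rangle$, which gives $R^\infty(\mu)\ge\beta R^\infty(\bar\mu)$. So $D_n=R(\bar\mu^n)=o(n)$.

**Choosing one copy.** Let $Q$ be the joint law of the seeds $\lambda$, uniform inputs and the outputs, under an optimal map for $\bar\mu^n$. Write the input of copy $j$ as $u^j=(x^j,y^j)$, for the signal and the responses. Put $\Omega=(\lambda,x^1,\dots,x^n)$.

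Fix $0<\gamma<1/2$ and $l=\lceil\gamma n\rceil$. Order the copies at random and choose one of the first $l$ positions uniformly. Let $j$ be the copy in that position and $C$ the set of earlier copies. Draw values $\eta$ for the inputs and outputs on $C$ from $\bar\mu^{|C|}$.

Write KL for relative entropy. The chain rule and data processing give

$$\big\langle\mathrm{KL}\big(\bar\mu\,\|\,Q(u^j,a^j|\eta)\big)\big\rangle\le D_n/l,\qquad\langle-\ln Q(\eta)\rangle\le D_n+2l\ln|Z|. \tag{D1}$$

The law $Q(\cdot|\eta)$ has relative entropy $-\ln Q(\eta)$ from $Q$. Under $Q$, the $y^j$ are independent and uniform given $\Omega$. Relative entropy from a product law is superadditive, and $j$ is uniform outside $C$. Therefore

$$\big\langle\mathrm{KL}\big(Q(y^j|\Omega,\eta)\,\|\,\text{uniform}\big)\big\rangle\le\frac{D_n+2l\ln|Z|}{n-l}, \tag{D2}$$

where $\Omega$ is averaged over $Q(\cdot|\eta)$.

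**A causal map for that copy.** Given $\Omega$, the signal's outputs are fixed, and each response's outputs are a function of its own input string. Conditioning on $\eta$ thus constrains the strings separately, and they remain independent. So $Q(a^j|y^j,\Omega,\eta)$ is a product of local maps.

Define a causal map $K$ on one copy as follows. On input $x$, the signal draws $\Omega$ from $Q(\cdot|x^j=x,\eta)$. The responses, which know the signal's input and seed, apply these local maps. Conditional laws on null events are chosen arbitrarily.

Let $\epsilon_1$ be the distance from $\bar\mu$ to $Q(u^j,a^j|\eta)$. Let $\epsilon_2$ be the mean over $\Omega$ of the distance from $Q(y^j|\Omega,\eta)$ to the uniform law. Making $y^j$ uniform and independent of $\Omega$ moves $Q(u^j,a^j|\eta)$ by at most $\epsilon_2$. Making $x^j$ uniform then moves it by at most $\epsilon_1$. Hence $\bar\mu$ is within $2\epsilon_1+\epsilon_2$ of $K(a|u)/|Z|$.

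By Pinsker's inequality and Eqs. (D1) and (D2), the mean of this distance is at most

$$\sqrt{\gamma\ln|Z|/(1-\gamma)}+o(1).$$

Let $n\to\infty$ and then $\gamma\to0$. The causal maps form a compact set, so $\mu(a|u)$ is causal. ∎

## APPENDIX E: PROOF OF THE LEMMA

**The fast limit.** Fix a window $[-t,\tau]$. Pulses last a time of order $\Lambda^{-1}$, and a change of the signal passes down the tree in a time of order $\Lambda^{-2}$. The mean number of pulses in the window is bounded. So, with probability tending to one as $\Lambda\to\infty$:

- no resampling occurs;
- the tree adjusts to every signal value before the signal changes again;
- neither $0$ nor $\tau$ falls within a pulse or an adjustment.

With probability tending to one as $t\to\infty$, some pulse in $[-t,0]$ starts from rest state 0. On these events, the contents at time 0 are those written by the last such pulse. They are records if $x=1$ and traces if $x=0$. The label of that pulse has law $\rho$, independently of the sequence of rest states and of later pulses.

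In the limit, the rest state is uniform and pulses arrive at rate 2. Two or more pulses in $[0,\tau]$ have probability $O(\tau^2)$. A single pulse between a given pair of rest states has probability $\tau/2+O(\tau^2)$. A pulse from 1 to 1 changes nothing, and the other three act as in the table. This proves the first claim.

**Proof of Eq. (11).** Among $n$ copies of $\mu^0_\tau$, let $J$ be the set of erasure steps. It is determined by the signal's inputs and outputs. We show that

$$R\big((\mu_\tau^0)^n\big)=\big\langle R(\nu^{|J|})\big\rangle. \tag{E1}$$

Since $|J|$ is binomial with parameters $n$ and $\tau/2$, Eq. (11) then follows.

In every row of the table, the law of the later contents depends only on $x_{t+\tau}$. Given the signal's input, the row is therefore independent of the receptors' inputs.

For the upper bound in Eq. (E1), let the signal draw the row of each copy from its true conditional law. Let it also make the independent draws of $\rho$ needed in the second and third rows. The relays output the signal's output. Outside $J$, the receptors reproduce the reversed map exactly, by keeping their input or reading the signal's draw. On $J$ they use an optimal map for $\nu^{|J|}$, with its seed held by the signal. This map is causal, and its relative entropy is the right side of Eq. (E1).

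For the lower bound, take any causal map. Discard the outputs of the relays, and those of the receptors outside $J$. Condition on the signal's inputs and outputs and on the receptors' inputs outside $J$. Under $(\mu_\tau^0)^n$, what remains has law $\nu^{|J|}$.

No receptor is an ancestor of the signal, since it would then be an ancestor of the other receptors. So under the causal map, the conditional law of the seeds does not depend on the receptors' inputs. Given the seeds, no receptor's output depends on another receptor's input.

The conditional map is thus a mixture of local maps. Replace locally any output that is not a record by a fixed record. The result is a causal map for $\nu^{|J|}$. The chain rule and data processing give the lower bound in Eq. (E1). ∎

## References

[1] A. Auconi, A. Giansanti and E. Klipp, *A fluctuation theorem for time-series of signal-response models with the backward transfer entropy*, arXiv:1803.05294 (2018).

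[2] S. Ito, Sci. Rep. **6**, 36831 (2016).

[3] S. Ito and T. Sagawa, Phys. Rev. Lett. **111**, 180603 (2013).

[4] D. H. Wolpert, *Uncertainty relations and fluctuation theorems for Bayes nets*, arXiv:1911.02700.

[5] D. H. Wolpert, *Minimal entropy production due to constraints on rate matrix dependencies in multipartite processes*, arXiv:2001.02205.

[6] A. B. Boyd, D. Mandal and J. P. Crutchfield, Phys. Rev. X **8**, 031036 (2018).

[7] A. Kolchinsky and D. H. Wolpert, *Work, entropy production, and thermodynamics of information under protocol constraints*, arXiv:2008.10764.

[8] W. van Dam, R. D. Gill and P. D. Grünwald, IEEE Trans. Inf. Theory **51**, 2812 (2005).

[9] O. Oreshkov, F. Costa and Č. Brukner, Nat. Commun. **3**, 1092 (2012).

[10] Ä. Baumeler and S. Wolf, New J. Phys. **18**, 013036 (2016).

[11] S. Popescu and D. Rohrlich, Found. Phys. **24**, 379 (1994).

[12] R. Cleve, W. Slofstra, F. Unger and S. Upadhyay, Comput. Complexity **17**, 282 (2008).

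[13] R. Chaves and T. Fritz, Phys. Rev. A **85**, 032113 (2012).

[14] A. Blasiak, R. Kleinberg and E. Lubetzky, IEEE Trans. Inf. Theory **59**, 5811 (2013).

[15] B. Coecke and R. Lal, Phys. Rev. Lett. **108**, 200403 (2012).

[16] C. W. Lynn, C. M. Holmes, W. Bialek and D. J. Schwab, *Decomposing the local arrow of time in interacting systems*, arXiv:2112.14721.

[17] D. Holden and Y. T. Kalai, *Non-signaling proofs with $O(\sqrt{\log n})$ provers are in PSPACE*, Proc. STOC (2020).

[18] Y. Yao and S. A. Jafar, *The capacity region of the broadcast channel with non-signaling assistance*, arXiv:2607.27434.

[19] H. Sun and S. A. Jafar, *On the capacity of computation broadcast*, IEEE Trans. Inf. Theory **66**, 3417 (2020).

[20] S. Abramsky and A. Brandenburger, New J. Phys. **13**, 113036 (2011).

[21] R. Raz, SIAM J. Comput. **27**, 763 (1998).

[22] T. Holenstein, Theory Comput. **5**, 141 (2009).
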